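# SCALARIZATION OF CONVEX PROBLEMS WITH UP TO SIX CRITERIA: A GENERIC LINEAR TERM REPLACES REGULARITY

Claude

*Autonomous unpublished manuscript*

## Introduction

A convex problem with several criteria is usually attacked by minimizing weighted sums of the criteria. Strictly positive weights produce only Pareto solutions, but they need not produce all of them. Arrow, Barankin and Blackwell [1] showed that, for compact convex sets of values, every Pareto value can at least be approximated in this way. Their theorem has been extended to other cones and to infinite dimensional spaces; see [3], [4], [5], [6], and the recent account [7].

Approximating a prescribed *decision* is harder than approximating its value. Da Cunha and Polak [2, Theorem 4] proved that this is possible for continuous convex criteria on a closed, convex, locally compact set, provided the problem is *regular*: each Pareto value must come from only one decision. Regularity cannot simply be omitted, and theorems about values do not distinguish between decisions with the same value.

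For one criterion, uniqueness is restored by adding a generic linear term. For linear criteria on a finite dimensional convex body, the results of Ewald, Larman and Rogers [8] and Zalgaller [9] give regularity for almost every independent choice of all the criteria. We consider a much smaller family of perturbations, in which one and the same linear term is added to every criterion. This leaves the differences between the criteria unchanged, and in general it does not restore regularity.

Our principal result is Theorem 4 below. We keep the convexity and local compactness assumptions of [2], require only lower semicontinuity of the criteria, and suppose that countably many continuous linear functionals separate the feasible points. **With at most six criteria, for almost every common linear term, every Pareto solution is a limit of minimizers of strictly positively weighted sums.** No regularity is assumed. With $p\ge7$ criteria and a compact feasible set, almost every such term makes each Pareto solution a convex combination of at most $\lfloor (p-3)/2\rfloor$ such limits, all with the same value.

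The number six is best possible. Theorem 5 gives a problem with seven criteria for which density fails for almost every small common linear term. It also gives a problem with five criteria which no small common linear term makes regular. Thus our result cannot be obtained by applying [2] to the perturbed problem.

## I. The Problem and the Limits of Its Weighted Solutions

Let $C\subset E^p$ be a closed, convex, pointed cone with an interior point $e$, and write $y\le y'$ when $y'-y\in C$. The usual case is the nonnegative orthant with $e=(1,\dots,1)$. Set

$$H=\{\lambda\mid\langle\lambda,e\rangle=1\},\qquad \overline\Lambda=\{\lambda\in H\mid \langle\lambda,y\rangle\ge0\text{ for all }y\in C\}.$$

The set $\overline\Lambda$ is compact and convex. Its interior $\Lambda$ relative to $H$ is nonempty, and consists of those $\lambda\in H$ which are strictly positive on $C\setminus\{0\}$. We have $y\le y'$ if and only if $\langle\lambda,y\rangle\le\langle\lambda,y'\rangle$ for all $\lambda\in\overline\Lambda$.

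Let $\mathcal X$ be a Hausdorff, locally convex space. In Sections I–III we assume the following.

(a) $A\subset\mathcal X$ is closed and convex, and $A\cap(x_0+V)$ is compact for some $x_0\in A$ and some closed convex neighborhood $V$ of the origin.

(b) $h:A\to E^p$ is such that $\langle\lambda,h(\cdot)\rangle$ is convex and lower semicontinuous for every $\lambda\in\overline\Lambda$.

(c) $(\xi_j)_{j\in J}$ is a finite or countable family of continuous linear functionals which separates the points of $A$, and $\sum_j|\xi_j|$ converges uniformly on compact subsets of $A$.

The convergence in (c) can always be arranged by rescaling a separating family. Such a family exists, for instance, in every separable normed space, with either the norm or the weak topology.

For $a\in Q=[-1,1]^J$, define

$$\ell_a=\sum_j a_j\xi_j,\qquad h_a(x)=h(x)+\ell_a(x)\,e .$$

We give $Q$ the product topology and the product of the uniform probability measures.

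**Definition 1:** A subset of $Q$ is *negligible* if it is contained in a countable union of closed sets of measure zero.

A negligible set is both null and of the first category. In particular, its complement contains points arbitrarily close to $0$.

**Definition 2:** Let $L_a$ be the set of $\hat x\in A$ such that $x\in A$ and $h_a(x)\le h_a(\hat x)$ imply $h_a(x)=h_a(\hat x)$. Let $P_a(\lambda)$ be the problem of minimizing $\langle\lambda,h_a(\cdot)\rangle$ over $A$, and let $M_a$ be the set of points which solve $P_a(\lambda)$ for some $\lambda\in\Lambda$.

**Definition 3:** The *fiber* of $\hat x\in L_a$ is $F_a(\hat x)=\{x\in A\mid h_a(x)=h_a(\hat x)\}$.

The fiber is closed and convex, since it equals $\{x\in A\mid h_a(x)\le h_a(\hat x)\}$. Regularity means that every fiber is a single point. Separating $h_a(A)+C$ from $h_a(\hat x)-\operatorname{int}C$ shows, as in [2, Theorem 3], that each $\hat x\in L_a$ solves $P_a(\hat\lambda)$ for some $\hat\lambda\in\overline\Lambda$.

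**Example:** Let $A=[0,1]^2$ and $h(x)=(x^1,-\sqrt{x^1x^2})$, with the usual ordering. Then $(0,0)\in L_0$, while every point of $M_0$ has $x^2=1$. Thus an exceptional set of terms is unavoidable even for two criteria.

We shall generate points of $M_a$ by means of a standard device, the Moreau regularization of the support function of $\overline\Lambda$:

$$g(y)=\max_{\lambda\in\overline\Lambda}\big(\langle\lambda,y\rangle-\tfrac12|\lambda|^2\big).$$

This function is convex, Lipschitz and nondecreasing for $\le$. It is differentiable, its gradient being the unique maximizer, and $g(y+te)=g(y)+t$. Fix $\lambda_0\in\Lambda$. For $z\in E^p$ and $\varepsilon\ge0$, let $S(z,\varepsilon,a)$ be the set of minimizers over $A$ of

$$G(x;z,\varepsilon,a)=g(h_a(x)-z)+\varepsilon\langle\lambda_0,h_a(x)\rangle. \tag{1}$$

Suppose that $A$ is compact. The function $G$ is convex in $x$, jointly lower semicontinuous, and continuous in $(z,\varepsilon,a)$ for fixed $x$. Hence $S$ has nonempty, compact, convex values and a closed graph. In particular, it is upper semicontinuous.

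**Theorem 1:** Let $A$ be compact. For every $a\in Q$ and $\hat x\in L_a$ there is a $z_0\in E^p$ with $S(z_0,0,a)=F_a(\hat x)$. If

$$\Gamma_k=\bigcup\{S(z,\varepsilon,a)\mid |z-z_0|\le 1/k,\ 0<\varepsilon\le1/k\},\qquad \Gamma=\bigcap_{k\ge1}\overline{\Gamma_k}, \tag{2}$$

then $\Gamma$ is a nonempty, compact, connected subset of $F_a(\hat x)\cap\overline{M_a}$.

**Proof:** Let $\hat x$ solve $P_a(\hat\lambda)$ with $\hat\lambda\in\overline\Lambda$, and put $z_0=h_a(\hat x)-\hat\lambda$. Writing $\delta=h_a(x)-h_a(\hat x)$, we have

$$G(x;z_0,0,a)=\tfrac12|\hat\lambda|^2+\max_{\lambda\in\overline\Lambda}\big(\langle\lambda,\delta\rangle-\tfrac12|\lambda-\hat\lambda|^2\big).$$

The maximum is at least $\langle\hat\lambda,\delta\rangle\ge0$, and it is zero when $\delta=0$. Conversely, suppose that it is zero. Then $\langle\hat\lambda,\delta\rangle=0$. Substituting $\hat\lambda+t(\lambda-\hat\lambda)$ and letting $t\downarrow0$, we get $\langle\lambda,\delta\rangle\le0$ for all $\lambda\in\overline\Lambda$. Since $\hat x\in L_a$, this forces $\delta=0$. Thus $S(z_0,0,a)=F_a(\hat x)$.

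Next, let $x\in S(z,\varepsilon,a)$ with $\varepsilon>0$, and let $x'\in A$. For $0<t<1$,

$$h_a(x+t(x'-x))\le h_a(x)+t\,(h_a(x')-h_a(x)).$$

Using the monotonicity of $g$ in (1) and letting $t\downarrow0$, we obtain

$$\langle\nabla g(h_a(x)-z)+\varepsilon\lambda_0,\ h_a(x')-h_a(x)\rangle\ge0.$$

The first vector belongs to $(1+\varepsilon)\Lambda$. Hence $\Gamma_k\subset M_a$.

Each $\Gamma_k$ is connected, being the image of a connected set under an upper semicontinuous map with nonempty connected values. Therefore $\Gamma$ is a decreasing intersection of nonempty compact connected sets, and has the same three properties. Finally, $\Gamma\subset S(z_0,0,a)$ because the graph of $S$ is closed. ∎

**Remark:** When the fiber is a single point, Theorem 1 gives $\hat x\in\overline{M_a}$, which is the conclusion of [2]. Our task is to determine how much of a larger fiber $\Gamma$ must occupy.

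## II. The Effect of a Common Linear Term

We show first that $\Gamma$ generically reaches the extremes of the fiber, and then that the relevant fibers generically have small dimension.

**Theorem 2:** Let $A$ be compact. For all $a$ outside a negligible set and all $\hat x\in L_a$, the fiber $F_a(\hat x)$ is the closed convex hull of the set $\Gamma$ in (2).

**Proof:** Let $q=(q_j)\ne0$ be a finitely supported rational vector, and write $\ell_q=\sum q_j\xi_j$. Let $c<c'$ be rational, and let $B\subset E^p$ be a closed ball with rational center and radius. Denote by $\mathcal E(q,c,c',B)$ the set of $a\in Q$ such that

(i) for some $z\in B$, the set $S(z,0,a)$ meets $\{\ell_q\ge c'\}$;

(ii) for every $z\in B$, the set $S(z,0,a)$ meets $\{\ell_q\le c\}$.

This set is closed, since $A$ and $B$ are compact and $S$ has a closed graph.

Suppose that it contains both $a$ and $a+tq$, with $t>0$. By (i), choose $z\in B$ and $x'\in S(z,0,a+tq)$ with $\ell_q(x')\ge c'$. By (ii), choose $x\in S(z,0,a)$ with $\ell_q(x)\le c$. Since

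$$G(\cdot\,;z,0,a+tq)=G(\cdot\,;z,0,a)+t\ell_q,$$

adding the two minimality inequalities gives $\ell_q(x')\le\ell_q(x)$, a contradiction. So $\mathcal E(q,c,c',B)$ meets each line parallel to $q$ at most once, and is null by Fubini's theorem. The union of these countably many sets is negligible.

Now suppose that, for some $a$ and $\hat x\in L_a$, a point $x'\in F_a(\hat x)$ lies outside the closed convex hull $K$ of $\Gamma$. Since $K$ is compact, finitely many of the $\xi_j$ distinguish $x'$ from all points of $K$. Strict separation in finite dimensions gives rational $q$ and $c<c'$ such that $\ell_q<c$ on $\Gamma$ and $\ell_q(x')\ge c'$. By compactness, $\ell_q<c$ on $\overline{\Gamma_k}$ for some $k$.

Choose a rational ball $B$ containing $z_0$ and contained in $\{|z-z_0|\le1/k\}$. Then (i) holds with $z=z_0$. For $z\in B$, choose $x_n\in S(z,1/n,a)$, $n\ge k$. Any cluster point of this sequence lies in $S(z,0,a)$ and satisfies $\ell_q\le c$. Thus (ii) holds, and $a\in\mathcal E(q,c,c',B)$. ∎

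The next lemma is of the kind used in the sharp form of Sard's theorem; compare Bates [10]. We include its proof.

**Lemma:** Let $Z\subset E^d$, and let $\phi:Z\to E^m$ satisfy $|\phi(\zeta)-\phi(\zeta')|\le \kappa|\zeta-\zeta'|^2$ on $Z$. If $m\ge1$ and $d\le2m$, then $\phi(Z)$ is Lebesgue null.

**Proof:** We may take $d=2m$. Splitting $Z$ into bounded parts and extending $\phi$ by continuity, we may also take $Z$ compact. Fix an integer $N\ge1$, and consider the $O(t^{-d})$ closed cubes of a grid of mesh $t$ which meet $Z$. Call such a cube *full* if each of its $N^d$ closed subcubes of side $t/N$ meets $Z$.

A cube which is not full contains a subcube lying in $\{0<\operatorname{dist}(\cdot,Z)\le t\sqrt d\}$. The measure of this set tends to zero with $t$. Hence there are $o(t^{-d})$ such cubes. On each of them the oscillation of $\phi$ is at most $\kappa dt^2$.

Let $\zeta,\zeta'\in Z$ lie in a full cube. Divide the segment between them into $N$ equal parts, and replace each interior division point by a point of $Z$ in the same subcube. This gives a chain of $N$ steps, each of length at most $3t\sqrt d/N$. Therefore $|\phi(\zeta)-\phi(\zeta')|\le9\kappa dt^2/N$.

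The outer measure of $\phi(Z)$ is consequently at most

$$O(t^{-d})\,(t^2/N)^m+o(t^{-d})\,t^{2m},$$

where the constant in the first term does not depend on $N$. Let $t\to0$, and then $N\to\infty$. ∎

**Theorem 3:** Let $A$ be compact, $m\ge1$ and $p\le2m+2$. For all $a$ outside a negligible set, the fiber of every $\hat x\in L_a\setminus M_a$ has dimension less than $m$.

**Proof:** If $p=1$, then $L_a=M_a$, so assume $p\ge2$. Let $\eta=(\xi_{j_1},\dots,\xi_{j_m})$, with distinct indices. Let $D\subset E^m$ be a closed ball with rational center and rational radius $\rho>0$, and let $n$ be a positive integer. Denote by $\mathcal E'(\eta,D,n)$ the set of $a\in Q$ for which there exist $\lambda\in\overline\Lambda\setminus\Lambda$ and $y\in E^p$, $|y|\le n$, such that

$$\langle\lambda,y\rangle\le\langle\lambda,h_a(x)\rangle\quad\text{for all }x\in A, \tag{3}$$

$$D\subset\eta(\{x\in A\mid h_a(x)\le y\}). \tag{4}$$

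By compactness and lower semicontinuity, this set is closed.

Suppose that the fiber of some $\hat x\in L_a\setminus M_a$ contains an $m$-simplex. Since the $\xi_j$ separate points, some $m$ of them map this simplex onto a set with nonempty interior in $E^m$. Taking $y=h_a(\hat x)$, we see that $a$ lies in one of the countably many sets $\mathcal E'(\eta,D,n)$. It remains to prove that each of these is null.

Fix all coordinates of $a$ except $b=(a_{j_1},\dots,a_{j_m})$. Let $b,b'$ belong to the resulting section, with corresponding data $(a,\lambda,y)$ and $(a',\lambda',y')$. For $s,s'\in D$, choose $x,x'$ by (4), with $\eta(x)=s$ and $\eta(x')=s'$. Applying (3) for $a$ at $x'$, and for $a'$ at $x$, gives

$$\langle\lambda,y\rangle\le\langle\lambda,y'\rangle+\langle b-b',s'\rangle,\qquad \langle\lambda',y'\rangle\le\langle\lambda',y\rangle+\langle b'-b,s\rangle .$$

Adding, and maximizing over $s,s'\in D$, we obtain

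$$2\rho\,|b-b'|\le\langle\lambda-\lambda',\,y'-y\rangle. \tag{5}$$

We now use Minty's change of variables [11]. Let $\pi$ be the orthogonal projection onto $e^\perp$. Since $\lambda$ is a boundary point of $\overline\Lambda$ in $H$, there is a unit outer normal $\omega\in e^\perp$ to $\overline\Lambda$ at $\lambda$. Choose $\omega'$ at $\lambda'$ in the same way. For any $t,t'\ge0$, put

$$\zeta=\lambda-\pi y+t\omega,\qquad \zeta'=\lambda'-\pi y'+t'\omega'.$$

Write $\alpha=\lambda-\lambda'$ and $\beta=\zeta-\zeta'-\alpha$. Since $\alpha\in e^\perp$ and $\langle\alpha,t\omega-t'\omega'\rangle\ge0$, inequality (5) yields

$$2\rho\,|b-b'|\le\langle\alpha,\beta\rangle\le\tfrac14|\alpha+\beta|^2=\tfrac14|\zeta-\zeta'|^2. \tag{6}$$

Fix affine coordinates in $H$. As $t$ varies, $\zeta$ describes a ray in $H$. This ray meets one of the countably many hyperplanes of $H$ obtained by giving one coordinate a rational value. By (6), on the set of points $\zeta$ which arise in any one such hyperplane, $b$ is a well defined function of $\zeta$ satisfying the inequality of the Lemma. The hyperplane has dimension $p-2\le2m$. Hence the section is null, and Fubini's theorem completes the proof. ∎

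## III. Scalarization without Regularity

We use Fenchel's refinement of Carathéodory's theorem [12]: if $\Gamma\subset E^k$ is compact and connected, $k\ge1$, then every point of its convex hull is a convex combination of at most $k$ points of $\Gamma$. For $k=1$ this says only that a connected subset of a line is convex.

**Theorem 4:** Assume (a), (b) and (c). For all $a\in Q$ outside a negligible set, the following statements hold.

(i) If $p\le6$, then $L_a\subset\overline{M_a}$.

(ii) If $p\ge7$, then every $\hat x\in L_a$ with compact fiber is a convex combination of at most $\lfloor(p-3)/2\rfloor$ points of $F_a(\hat x)\cap\overline{M_a}$.

(iii) For every $p$, each $\hat x\in L_a$ which is an extreme point of its fiber belongs to $\overline{M_a}$.

**Proof:** Put $k=\max\{1,\lfloor(p-3)/2\rfloor\}$, so that $p\le2(k+1)+2$.

Suppose first that $A$ is compact. Exclude the negligible sets of Theorem 2 and of Theorem 3 with $m=k+1$. If $\hat x\in M_a$, there is nothing to prove. Otherwise $F_a(\hat x)$ has dimension at most $k$. By Theorem 2 it is the closed convex hull of the compact connected set $\Gamma\subset\overline{M_a}$. In finite dimensions the convex hull of $\Gamma$ is already closed. Hence $\hat x$ is a convex combination of at most $k$ points of $\Gamma$. This proves (ii). It also proves (i), because $k=1$ when $p\le6$, and (iii), because an extreme point admits only trivial representations.

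In the general case, let

$$A_n=A\cap(x_0+nV),\qquad U_n=A\cap(x_0+n\operatorname{int}V).$$

The set $A_n$ is closed and lies in $x_0+n(A_1-x_0)$, so it is compact. The sets $U_n$ are open in $A$, increase with $n$, and cover $A$. Exclude the negligible sets belonging to all the restricted problems on $A_n$.

By convexity, a point of $U_n$ which minimizes a weighted sum over $A_n$ also minimizes it over $A$. Consequently, a point of $U_n$ which is a limit of strictly positively weighted solutions on $A_n$ lies in $\overline{M_a}$. Moreover, any $\hat x\in L_a\cap U_n$ is a Pareto solution on $A_n$, with fiber $F_a(\hat x)\cap A_n$. For (i) and (iii), apply the compact case with $n$ such that $\hat x\in U_n$. For (ii), take $n$ such that $F_a(\hat x)\subset U_n$. ∎

**Corollary:** Let $A\subset E^n$ be nonempty, closed and convex, and let $h^1,\dots,h^p$, with $p\le6$, be real, convex and lower semicontinuous on $A$. For Lebesgue almost every $a\in E^n$, each Pareto solution for the criteria $h^i(x)+\langle a,x\rangle$ is a limit of minimizers of their strictly positively weighted sums.

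**Proof:** Apply Theorem 4 with $\xi_j(x)=Rx^j$, for $R=1,2,\dots$. ∎

## IV. Failure with Seven Criteria

In this section the ordering is the usual one, the $\xi_j$ are the coordinate functions, and $h_a^i(x)=h^i(x)+\langle a,x\rangle$. The map $w$ in the following proof is a version of Kaufman's singular map of a cube onto a square [13]. A related connection between flat pieces of convex surfaces and critical values appears in Pavlica and Zajíček [14].

**Theorem 5:** Let $m\ge1$ and $p\ge2m+3$. There exist a compact convex set $A\subset E^{3m+2}$ and continuous convex criteria $h^1,\dots,h^p$ on $A$ with the following properties.

(i) For every $a$ with $|a|<1$, some point of $L_a\setminus M_a$ has a fiber of dimension at least $m$.

(ii) Suppose that $m\ge2$. For every $a$ with $|a|<1$ outside a countable union of hyperplanes, some point of $L_a$ is not a convex combination of fewer than $(m+1)/2$ points of $\overline{M_a}$. In particular, $L_a\not\subset\overline{M_a}$.

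**Proof:** Repeating a criterion changes neither $L_a$, nor $M_a$, nor the fibers. We may therefore take $p=d+2$, where $d=2m+1$.

*The singular map.* Choose $N\ge2$ so large that the ball $\{|t|\le1/2\}$ of $E^d$ contains $N^{2m}$ disjoint closed balls of radius $1/N$. This is possible because $d>2m$. Call their centers $t_i$. Divide $[-1,1]^m$ into $N^{2m}$ equal cubes $c_i+N^{-2}[-1,1]^m$.

For a word $\alpha=(i_1,\dots,i_k)$, put $t_\alpha=\sum_{l=1}^kN^{1-l}t_{i_l}$. Let $B_\alpha\subset E^{d+1}$ be the closed ball with center $(t_\alpha,0)$ and radius $N^{-k}$. Balls belonging to different words of equal length are disjoint, and each $B_{\alpha i}$ lies in the concentric ball of half the radius of $B_\alpha$.

Let $\chi:E^{d+1}\to[0,1]$ be smooth and radial, equal to $1$ for $|\tau|\le1/2$ and to $0$ for $|\tau|\ge1$. For $\tau=(t,\nu)\in E^d\times E^1$, define

$$w(\tau)=\sum_{k\ge1}\ \sum_{\alpha=(i_1,\dots,i_k)}N^{2-2k}\,\chi\big(N^k(\tau-(t_\alpha,0))\big)\,c_{i_k}. \tag{7}$$

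A term of level $k$ has first derivative $O(N^{-k})$, and its second derivative is bounded independently of $k$. These derivatives vanish outside an open annulus, and the annuli of different terms are disjoint. Hence the series converges in $C^1$, and its partial sums have uniformly bounded second derivatives. So $w:E^{d+1}\to E^m$ is bounded and has a Lipschitz derivative. It is even in $\nu$. It has two further properties.

(I) For every $c\in[-1,1]^m$ there is a $\hat\tau=(\hat t,0)$ with $|\hat t|\le1/2$, $w(\hat\tau)=c$ and $Dw(\hat\tau)=0$.

Indeed, write $c=\sum_kN^{2-2k}c_{i_k}$, and let $\hat\tau$ be the common point of the balls $B_{i_1\dots i_k}$. At $\hat\tau$, the cutoffs belonging to these balls equal $1$, all others equal $0$, and all their derivatives vanish.

(II) The set $w(\{\nu\ne0\})$ lies in a countable union of line segments.

Indeed, a point with $\nu\ne0$ belongs to only finitely many of the balls. These are nested, and all their cutoffs except possibly the last equal $1$ at that point.

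*The criteria.* Choose $K>0$ so that $\tau\mapsto Dw(\tau)^Ts$ has Lipschitz constant at most $K/2$ whenever $|s|\le2$. For $v\in E^{d+1}$ and $s\in E^m$ with $|s|<2$, set

$$f(v,s)=\max_{\tau\in E^{d+1}}\Big(\langle\tau,v\rangle+\langle w(\tau),s\rangle-\tfrac K2|\tau|^2\Big). \tag{8}$$

The expression maximized is affine in $(v,s)$ and strongly concave in $\tau$. Its unique maximizer $\tau=\tau(v,s)$ is characterized by

$$v=K\tau-Dw(\tau)^Ts. \tag{9}$$

Thus $f$ is convex and continuously differentiable, with

$$\nabla_vf=\tau(v,s),\qquad\nabla_sf=w(\tau(v,s)). \tag{10}$$

Write $v=(u,z)\in E^d\times E^1$. Let $\Sigma=\{s\in E^m\mid s\ge0,\ \sum s^i\le1\}$, and put

$$A=\{(u,z,s)\mid |u|\le K,\ 0\le z\le1,\ s\in\Sigma\}.$$

Let $b_1,\dots,b_{d+1}$ be the vertices of a simplex in $E^d$ whose interior contains $\{|t|\le2\}$. Define

$$h^i=f+z-\langle b_i,u\rangle\quad(i=1,\dots,d+1),\qquad h^p=f+z-\sqrt z. \tag{11}$$

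These functions are continuous and convex on $A$.

*A large fiber.* Let $a=(a_u,a_z,a_s)$ with $|a|<1$. Choose $\hat\tau=(\hat t,0)$ by (I) with $c=-a_s$, and put $x_s=(K\hat t,0,s)$ for $s\in\Sigma$. By (9), the maximizer in (8) at each $x_s$ is $\hat\tau$. Hence

$$f(x_s)=\tfrac K2|\hat t|^2-\langle a_s,s\rangle,$$

and $h_a(x_s)$ does not depend on $s$.

Choose $\lambda\in\overline\Lambda$ with $\lambda^1,\dots,\lambda^{d+1}>0$, $\lambda^p=0$ and $\sum_{i\le d+1}\lambda^ib_i=\hat t+a_u$. By (10), the gradient of $\langle\lambda,h_a\rangle$ at $x_s$ is $(0,1+a_z,0)$. Since $1+a_z>0$, each $x_s$ solves $P_a(\lambda)$, and every solution has $z=0$.

Suppose that $x=(u,z,s')\in A$ satisfies $h_a(x)\le h_a(x_s)$. Then $x$ solves $P_a(\lambda)$, so $z=0$, and equality holds in the first $d+1$ criteria. Taking their differences gives $u=K\hat t$. Since $h^p_a=h^1_a+\langle b_1,u\rangle$ when $z=0$, equality holds in the last criterion as well. Therefore all the $x_s$ belong to $L_a$ and lie in one fiber.

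Every point of $M_a$ has $z>0$, because $-\sqrt z$ has derivative $-\infty$ at zero and the other terms are differentiable. So $x_s\notin M_a$, which proves (i).

*The weighted solutions.* Let $m\ge2$ and $(u,z,s)\in M_a$, and let $\tau=(t,\nu)$ be the maximizer in (8). If $\nu=0$, then (9) and the evenness of $w$ give $z=0$. Hence $\nu\ne0$, and $w(\tau)$ lies on one of the segments in (II).

By (10) and the first order condition in $s$, the point $s$ minimizes $\langle w(\tau)+a_s,\cdot\rangle$ over $\Sigma$. If $s$ lies on no edge of $\Sigma$, then $w(\tau)+a_s$ is orthogonal to a two-dimensional face of $\Sigma$. In that case $a_s\in W-I$, where $W$ is one of finitely many subspaces of codimension two and $I$ is one of countably many segments. Each such set lies in a hyperplane.

Exclude these hyperplanes. Then every point of $M_a$, and hence of $\overline{M_a}$, has its $s$-component on an edge of $\Sigma$. Such a component has at most two nonzero barycentric coordinates. If $\bar s$ is the barycenter of $\Sigma$, any convex representation of $x_{\bar s}\in L_a$ therefore requires at least $(m+1)/2$ points of $\overline{M_a}$. ∎

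**Remark:** With $m=2$ we obtain seven criteria on a compact convex subset of $E^8$ for which the conclusion of Theorem 4(i) fails for almost every small $a$. With $m=1$ we obtain five criteria for which a nonregular solution outside $M_a$ persists under every small $a$. Part (i) also shows that the condition $p\le2m+2$ in Theorem 3 is exact.

## Conclusion

For the usual ordering and under assumptions (a)–(c), a generic common linear term can take the place of regularity in every problem if and only if there are at most six criteria. The positive statement holds for every closed, convex, pointed ordering cone with interior; its sharpness has been proved for the orthant.

For $p=7$ and $p=8$, Theorem 4(ii) uses two limit points, and Theorem 5 shows that two may be needed. For larger $p$, with $m=\lfloor(p-3)/2\rfloor$, the number needed in the worst case lies between $\lceil(m+1)/2\rceil$ and $m$. We have not determined it exactly.

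## References

1. Arrow, K. J., Barankin, E. W. and Blackwell, D., "Admissible Points of Convex Sets," Contributions to the Theory of Games, II, Princeton University Press, 1953, pp. 87–91.
2. Da Cunha, N. O. and Polak, E., "Constrained Minimization under Vector-Valued Criteria in Linear Topological Spaces," Mathematical Theory of Control, Academic Press, New York, 1967.
3. Hartley, R., "On Cone-Efficiency, Cone-Convexity and Cone-Compactness," SIAM J. Appl. Math., Vol. 34, 1978, pp. 211–222.
4. Jahn, J., "A Generalization of a Theorem of Arrow, Barankin, and Blackwell," SIAM J. Control Optim., Vol. 26, 1988, pp. 999–1005.
5. Petschke, M., "On a Theorem of Arrow, Barankin, and Blackwell," SIAM J. Control Optim., Vol. 28, 1990, pp. 395–401.
6. Fu, W. T., "On the Density of Proper Efficient Points," Proc. Amer. Math. Soc., Vol. 124, 1996, pp. 1213–1217.
7. Daniilidis, A., De Bernardi, C. A. and Miglierina, E., "ABB Theorems: Results and Limitations in Infinite Dimensions," arXiv:2407.10509, 2024.
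8. Ewald, G., Larman, D. G. and Rogers, C. A., "The Directions of the Line Segments and of the r-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space," Mathematika, Vol. 17, 1970, pp. 1–20.
9. Zalgaller, V. A., "On k-Directions Which Are Singular for a Convex Body F in Rⁿ," Zap. Nauchn. Sem. LOMI, Vol. 27, 1972, pp. 67–72.
10. Bates, S. M., "Toward a Precise Smoothness Hypothesis in Sard's Theorem," Proc. Amer. Math. Soc., Vol. 117, 1993, pp. 279–283.
11. Minty, G. J., "Monotone (Nonlinear) Operators in Hilbert Space," Duke Math. J., Vol. 29, 1962, pp. 341–346.
12. Eggleston, H. G., Convexity, Cambridge University Press, 1958, Chapter 2.
13. Kaufman, R., "A Singular Map of a Cube onto a Square," J. Differential Geom., Vol. 14, 1979, pp. 593–594.
14. Pavlica, D. and Zajíček, L., "On the Directions of Segments and r-Dimensional Balls on a Convex Surface," J. Convex Anal., Vol. 14, 2007, pp. 149–167.
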